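\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\X{{\mathbf X}}
\def\E{{\mathbf E}}
\def\bH{{\mathbf H}}
\def\I{{\mathbf I}}

\title{The Single-Door Criterion for Linear Dynamical Systems with Cycles: A Truncation based Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the direct effect of one time-series on another from passive observations is a basic task in causal inference. The single-door criterion gives graphical conditions under which this effect equals a coefficient of a Wiener filter, even when the network has directed cycles. The standard proofs reduce the criterion to the theorem that d-separation forces a Wiener coefficient to vanish, and most of the work lies in that theorem. We give a direct proof. The estimation error is expanded in the noise sources, and the terms on one side of a cut of the graph are discarded. What remains is the error of an estimator with the desired coefficient. The noise sources are orthogonal, so this estimator is at least as good as the Wiener filter and must coincide with it. The proof uses one short lemma on paths and Pythagoras' theorem. The d-separation theorem and the case of correlated noise follow from the same argument.
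\end{abstract}

\section{Introduction and literature survey}

In many networked systems, including power grids, markets and gene networks, signals can be recorded but not manipulated, and the strength of a link has to be found by regression. The question is then which signals to include as regressors. For static linear models, the single-door criterion gives a graphical answer (see \cite{pearl,spirtes98}). Its classical proof replaces the response $Y$ by $Y-\alpha U$, where $\alpha$ is the weight of the link $U\to Y$, and applies the global Markov property to a second model in which the link is absent. For linear models with cycles, the Markov property was established in \cite{spirtes95,koster96}, building on the moral graph method of \cite{lauritzen}. Correlated errors are treated in \cite{spirtes98,koster99}. More recently, \cite{zhao} developed the Markov property through latent projection and an algebra of walks, and \cite{shimokawa} studied the causal meaning of regression coefficients in acyclic models.

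When the links are dynamic, regression is replaced by Wiener filtering. It was shown in \cite{materassi} that d-separation implies Wiener separation, and that the single-door criterion holds in networks with feedback. \cite{reiter} relates graphical separation to algebraic constraints on the spectral density. Veedu, Melbourne and Salapaka \cite{veedu} developed a frequency-domain framework for causal inference and used it to give a new proof of the single-door criterion with cycles. This criterion is the principal identification theorem of \cite{veedu}, and the one whose proof its abstract singles out. That proof relies on the Wiener separation theorem of \cite{materassi}.

The contribution of this article is a self-contained and simpler proof of the criterion, under the hypotheses of \cite{veedu} and at every frequency. Its graphical ingredients are known. Restriction to ancestors goes back at least to \cite{lauritzen}. Our lemma on paths is one direction of the pruning test for d-separation, given for acyclic graphs in \cite[Chapter 4]{darwiche}; we prove it with cycles allowed. Using reachability to find the mechanisms relevant to a query is the idea behind \cite{shachter}. The step that we have not seen elsewhere is the truncation of the estimation error, which replaces both the Markov property and the reduction to it.

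\emph{Notations:} Bold capitals denote vector processes and matrices; $M^*$ is the conjugate transpose of $M$; $\Omega=[0,2\pi]$; $\Phi_\X(\omega)$ is the power spectral density (PSD) of $\X$, and $\Phi_{B,C}$ is its submatrix with rows $B$ and columns $C$; $Pa(v)$ is the set of parents of a node $v$. The edge $p\to v$ has \emph{tail} $p$ and \emph{head} $v$.

\section{Preliminaries}

\subsection{Linear Dynamic Influence Models (LDIM)}

An LDIM on the nodes $V=\{1,\dots,n\}$ relates jointly wide sense stationary processes $\X$ and $\E$ by
\begin{equation}\label{eq:ldim}
\X(\omega)=\bH(\omega)\X(\omega)+\E(\omega),\qquad \omega\in\Omega .
\end{equation}
At every $\omega$, the matrix $\bH$ has zero diagonal, $\I-\bH$ is invertible, and the noise PSD $\Phi_\E$ is diagonal and positive definite. Thus
\begin{equation}\label{eq:psd}
(\I-\bH)\,\Phi_\X\,(\I-\bH)^*=\Phi_\E ,
\end{equation}
and $\Phi_\X$ is positive definite. The further well-posedness conditions of \cite{veedu} will not be needed. A directed graph $G$ on $V$ without self-loops \emph{represents} the LDIM if $H_{vp}\equiv0$ whenever $p\to v$ is not an edge. Directed cycles are allowed.

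\subsection{Graph definitions}

A \emph{path} is a sequence of distinct nodes together with an edge, in either direction, between each consecutive pair. A single node is a path. A \emph{chain} is a path whose edges all point forward. If there is a chain from $v$ to $t$, then $t$ is a \emph{descendant} of $v$; in particular, $v$ is its own descendant. An interior node of a path is a \emph{collider} if it is the head of both adjacent edges of the path, and a \emph{non-collider} otherwise. A set $Z$ \emph{blocks} a path if some non-collider is in $Z$ or some collider has no descendant in $Z$. It \emph{d-separates} two nodes outside $Z$ if it blocks all paths between them.

\begin{remark}
As in \cite{materassi} and in the proof in \cite{veedu}, a path records which edge it uses, which matters when two nodes are joined in both directions. Asking that paths with repeated nodes be blocked too could only strengthen the hypothesis below.
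\end{remark}

\subsection{Wiener projection at a fixed frequency}\label{sec:wiener}

Fix $\omega$ and omit it from the notation. Give the row vectors of length $n$ the inner product $\langle \xi,\eta\rangle=\xi\,\Phi_\X\,\eta^*$, so that $\|\xi\|^2$ is the PSD of $\xi\X$. Let $x_v$ be the $v^{th}$ unit vector, and let $e_v$ be the $v^{th}$ row of $\I-\bH$:
\begin{equation}\label{eq:e}
e_v=x_v-\sum_{p\in Pa(v)}H_{vp}\,x_p .
\end{equation}
By \eqref{eq:psd}, the vectors $e_v$ are non-zero and mutually orthogonal.

The Wiener filter for estimating node $Y$ from the nodes in $C$ is $\Phi_{Y,C}\Phi_{C,C}^{-1}$. By the normal equations, it is the unique vector $(w_c)_{c\in C}$ that minimizes $\|x_Y-\sum_{c\in C}w_cx_c\|$. For $C=\{U\}\cup Z$, its entry $w_U$ is denoted by $W_{YU\cdot Z}(\omega)$.

\section{Main Results}

\subsection{Direct Effect Identification}

\begin{theorem}[Single-door criterion \cite{materassi,veedu}]\label{thm:main}
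Let $G$ represent the LDIM \eqref{eq:ldim}. Let $U\to Y$ be an edge of $G$ with weight $\alpha=H_{YU}$, let $G'$ be $G$ without this edge, and let $Z\subseteq V\setminus\{U,Y\}$. Assume that
\begin{itemize}
\item[(C1)] no descendant of $Y$ belongs to $Z$;
\item[(C2)] $U$ and $Y$ are d-separated by $Z$ in $G'$;
\item[(C3)] $Y$ lies on no directed cycle of $G$.
\end{itemize}
Then $W_{YU\cdot Z}(\omega)=\alpha(\omega)$ for every $\omega\in\Omega$.
\end{theorem}
\textbf{Proof:} See Appendix \ref{app:main}.

\medskip
The proof writes the error of the Wiener filter as a combination of the $e_v$, where $v$ runs over the ancestors of $Z\cup\{U,Y\}$. Condition (C2) splits these ancestors into the side of $Y$ and the side of $U$, joined only by $U\to Y$ and by edges with tail in $Z$. Discarding the terms on the side of $U$ therefore changes only the coefficients of regressors, which we are free to choose. Afterwards $x_U$ occurs only in $e_Y$, where its coefficient is $-\alpha$.

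\subsection{Wiener Separation and Correlated Noise}

The result that \cite{veedu} imports from \cite{materassi} is here a by-product. So is the frequency-domain form of the criterion with correlated errors \cite{pearl,spirtes98}.

\begin{cor}\label{cor:sep}
Let $G$ represent the LDIM \eqref{eq:ldim}. If $Z$ d-separates $U$ and $Y$ in $G$, then $W_{YU\cdot Z}\equiv0$.
\end{cor}

\begin{cor}\label{cor:noise}
Let $\Phi_\E$ be positive definite but not necessarily diagonal. Add to $G$ an edge $p\leftrightarrow v$, with two heads and no tail, whenever $p\ne v$ and $[\Phi_\E]_{pv}\not\equiv0$. Paths may use these edges; chains and directed cycles may not. Then Theorem \ref{thm:main} remains true.
\end{cor}
\textbf{Proof:} See Appendix \ref{app:cor} for both corollaries.

\section{Comparison with Earlier Proofs}

The proof in \cite{veedu} transfers d-separation from $Y$ to each of its parents outside $Z\cup\{U\}$. It then transfers these separations from $G'$ to $G$, by a case analysis of forks, chains and colliders. It concludes with linearity of the Wiener coefficients and Theorem 24 of \cite{materassi}, which is obtained there after lemmas on node marginalization and self-loop removal and a Markov blanket theorem.

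The shortest earlier route known to us is the classical one \cite{spirtes98,spirtes95,lauritzen}, carried out at a fixed frequency. It takes a few lines if the Markov property is granted. Written out in full, it has five steps:
\begin{enumerate}
\item Construct a second model, with graph $G'$, in which $Y-\alpha U$ replaces $Y$ while $U$ and $Z$ are unchanged.
\item Show that the ancestors of $Z\cup\{U,Y\}$ form a model of their own.
\item Show that its density, or its inverse covariance matrix, respects the moral graph.
\item Convert d-separation into separation in that moral graph.
\item Eliminate the remaining variables, by integration or a Schur complement, to get a vanishing partial correlation.
\end{enumerate}
The present proof has no counterpart of steps 1, 3 and 5 other than one comparison of norms. Step 2 is a dimension count. Step 4 is replaced by Lemma \ref{lem:cut}, which extends a path by one edge at a time, so that no paths are spliced and no loops are erased. Neither conditional independence nor the inverse PSD is used.

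\section{Limitations and Future Works}

As in \cite{veedu}, the criterion concerns the non-causal Wiener filter computed from the exact PSD. The estimates of \cite{veedu} on discretization, running time and sample size are separate results and are not treated here. Causal Wiener filters couple different frequencies, and adapting the truncation to them is left for future work.

\section*{Conclusions}

In this article, the single-door criterion with directed cycles was derived from the optimality of the Wiener filter. The noise sources on the far side of a cut can be removed from the estimation error, so they are absent from the optimal error, and the direct effect is read off from the terms that remain.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main} (Single-door)}\label{app:main}

Let $A$ be the set of nodes that have a descendant in $Z\cup\{U,Y\}$ in $G$. It contains $Z\cup\{U,Y\}$ and the parents of all its members. We first construct the cut.

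\begin{lemma}\label{lem:cut}
Under (C2), there is a set $R\subseteq A$ with $Y\in R$ and $U\notin R$ such that, for every edge $p\to v$ of $G'$ with $p\notin Z$ and $v\in A$,
\[
p\in R\iff v\in R .
\]
\end{lemma}
\textbf{Proof:} Call a path of $G'$ \emph{open} if it starts at $Y$, none of its edges has its tail in $Z$, and each of its colliders has a descendant in $Z$ in $G'$. Let $R$ be the set of nodes of $A$ at which an open path ends. Then $Y\in R$. Every non-collider is a tail, so open paths are not blocked, and (C2) gives $U\notin R$.

For each implication we append the given edge to an open path. If the new node is already on that path there is nothing to prove, since initial segments of open paths are open.

($\Rightarrow$) Append $p\to v$ to an open path ending at $p$. No collider is created, so $v\in R$.

($\Leftarrow$) Follow a chain from $v$ to its first node $t$ in $Z\cup\{U,Y\}$, possibly $t=v$. This chain lies in $G'$, has its nodes in $A$, and has no tail in $Z$. By ($\Rightarrow$) it stays in $R$, so $t\neq U$. If $t=Y$, append $v\leftarrow p$ to the chain read backwards; the result has no collider. If $t\in Z$, append $v\leftarrow p$ to any open path ending at $v$; the only possible new collider is $v$, which has the descendant $t\in Z$. In both cases $p\in R$. \hfill$\blacksquare$

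\subsection{Proof: single-door}

Fix $\omega$ and use the vectors of Section \ref{sec:wiener}. The $e_v$ with $v\in A$ are linearly independent, and by \eqref{eq:e} they lie in the span of the $x_v$ with $v\in A$. Hence they are a basis of that span, and the error of the Wiener filter can be written as
\begin{equation}\label{eq:r}
r:=x_Y-W_{YU\cdot Z}\,x_U-\sum_{z\in Z}w_zx_z=\sum_{v\in A}a_ve_v .
\end{equation}
With $R$ from Lemma \ref{lem:cut}, truncate this sum to
\[
r':=\sum_{v\in R}a_ve_v .
\]
We compute the coefficient of $x_p$ in $r'$ for $p\notin Z$. By \eqref{eq:e}, $x_p$ occurs in $e_v$ only if $v=p$ or $p\to v$.
\begin{itemize}
\item Let $p\ne U$. By the lemma, the terms $a_ve_v$ that contain $x_p$ are all kept if $p\in R$ and all discarded otherwise. Comparing with \eqref{eq:r}, the coefficient is $1$ for $p=Y$ and $0$ for $p\neq Y$.
\item Let $p=U$. By the lemma, neither $U$ nor any child of $U$ other than $Y$ is in $R$. So only $a_Ye_Y$ contributes, and the coefficient is $-a_Y\alpha$.
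\end{itemize}
Thus, for some numbers $w'_z$,
\[
r'=x_Y-a_Y\alpha\,x_U-\sum_{z\in Z}w'_zx_z ,
\]
which is the error of an estimator of $Y$ from $U$ and $Z$. Since $r'$ is orthogonal to $r-r'$, we have $\|r'\|\le\|r\|$. The Wiener filter is the unique minimizer, so
\begin{equation}\label{eq:key}
W_{YU\cdot Z}=a_Y\,\alpha .
\end{equation}

Finally, $Y$ has no child in $A$. Such a child would have a descendant in $Z$, contrary to (C1), or in $\{U,Y\}$, contrary to (C3) because $U\to Y$ is an edge. Hence $e_Y$ is the only $e_v$ in \eqref{eq:r} that contains $x_Y$. This gives $a_Y=1$, and so $W_{YU\cdot Z}=\alpha$. \hfill$\blacksquare$

\section{Proof of Corollaries}\label{app:cor}

\subsection{Proof of Corollary \ref{cor:sep}}

The nodes $U$ and $Y$ are not adjacent, since they are d-separated. Add the edge $U\to Y$ with weight $\alpha\equiv0$. The enlarged graph represents the same LDIM and satisfies (C2). Equation \eqref{eq:key} was derived from (C2) alone, so $W_{YU\cdot Z}=0$. \hfill$\blacksquare$

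\subsection{Proof of Corollary \ref{cor:noise}}

Define $A$ and $R$ as before, with open paths allowed to use the new edges. The proof of Lemma \ref{lem:cut} is unchanged. Its part ($\Leftarrow$) uses only that the appended edge has a head at $v$ and no tail in $Z$, so it also applies to an edge $p\leftrightarrow v$ with $p,v\in A$. Thus no such edge joins $R$ to $A\setminus R$. Since $\langle e_p,e_v\rangle=[\Phi_\E]_{pv}$ by \eqref{eq:psd}, the vector $r'$ is still orthogonal to $r-r'$. The $e_v$ are still linearly independent, being the rows of $\I-\bH$, and the rest of Appendix \ref{app:main} applies as written. \hfill$\blacksquare$

\end{document}
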